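# Recursive Matrix Rewrites in AI Compilers and Their Verification: A Shape Dichotomy for Graded Loop Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A rewrite rule in a pattern language such as PyPM can match an unrolled loop of any depth, at any tensor shape that its guard allows. One rule therefore asserts infinitely many identities. We ask when these can all be checked.

We study *loop rules*, in which each pattern alternate makes at most one call, over matrix product, linear combination and transposition in exact arithmetic. A rule is *graded* if its left factors and transposed operands are homogeneous. We prove that soundness of graded loop rules is decidable exactly when the guard allows only finitely many shapes, or allows all dimensions to be arbitrarily large at once. The first case is classical, and we settle the second with difference algebra. Under every other guard, soundness is undecidable, already for one branch-free loop of matrix products and subtractions. The proof stores the counters of a two-counter machine in orthogonal polynomials. It also applies to wrap-around integer arithmetic, and to weight-tied transformers with smooth gated activations and no normalization layers.

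## 1 Introduction

AI compilers speed up models by finding subgraphs and replacing them with cheaper ones. The PyPM language of Cutler, Collins, Fan, Ravishankar and Grover [8] lets experts describe these subgraphs with recursive patterns, repeated variables and guards on tensor shapes. Its authors distill the language into a calculus, CorePyPM, and prove that their matching algorithm is sound for its declarative semantics.

That theorem guarantees that a matched subgraph has the intended form. For a rewrite to be correct, the replacement must also compute the same tensor. This second obligation is infinite in two directions, because a recursive pattern matches graphs of every depth and a guard may allow infinitely many shapes.

For matrix arithmetic, each direction alone is manageable. At one depth we have a polynomial identity, and any failure is visible at small sizes. At one shape we have a polynomial program, and Hilbert's basis theorem handles all depths at once [19]. It is natural to expect that the two methods can be combined.

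We show that the answer depends on the guard. Call a guard *static* if it allows finitely many shapes, *dynamic* if it allows all dimensions to be arbitrarily large simultaneously, and *mixed* otherwise. For the graded loop rules defined below, soundness is decidable under static and dynamic guards, and undecidable under every mixed guard. Mixed guards are ordinary. One arises whenever a rule involves vectors of unknown length, or fixes a head dimension and leaves the sequence length open.

### Rule Verification, in PyPM and Elsewhere

Existing verifiers avoid at least one of the two infinite directions. TensorRight [2] handles tensors of unbounded size, but the two sides of a rule are fixed expressions. Volta [9] is complete for a class of GPU kernels whose sizes and control flow are known statically. The decision procedures for polynomial programs and polynomial automata [19, 3, 22] allow unbounded depth, but their state is a fixed number of scalars.

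Undecidability is unsurprising in a language that can compare numbers or address array entries. Our hard instances can do neither. They repeat one fixed list of matrix products and subtractions, and at every fixed size they belong to a decidable class.

### Contributions

1. We give a decision procedure for graded loop rules under dynamic guards, covering all depths and all shapes (Section 3.3).
2. We prove undecidability under every mixed guard, which completes the classification for graded loop rules (Sections 3.4 and 3.5).
3. We extend the negative result to machine integers, broadcast constants, mean pooling and a class of smooth looped transformers. We also rule out computable bounds on the depths and sizes that need testing (Section 4).

Gradedness is needed only for the dynamic decision procedure. We do not settle the dynamic case for ungraded rules, or for alternates that make several calls.

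## 2 Loop Rules Via Examples

### 2.1 Recursion with Sharing

The following program recognizes a Neumann series evaluated by repeated squaring, and simplifies its residual.

```
@pattern
def Series(a,w,x):
    a <= w
    return Add(x, MatMul(a,x))

@pattern
def Series(a,w,x):
    s = var(); b = var()
    a <= MatMul(b,b)
    s <= Series(b,w,x)
    return Add(s, MatMul(a,s))

@pattern
def Residual(a,w,x):
    s = var()
    s <= Series(a,w,x)
    return Sub(s, MatMul(w,s))

@rule(Residual)
def shortcut(a,w,x):
    return Sub(x, MatMul(a, MatMul(a,x)))
```

The variables $w$ and $x$ are the same at every level, so we call them *global inputs*. The matched subgraph and the parameter $a$ change from level to level, so we call them *registers*. Listing the registers with the matched subgraph first, the alternates become three clauses:

$$
\begin{aligned}
&\mathit{Series}(x+wx,\ w),\\
&\mathit{Series}(s+(bb)s,\ bb)\leftarrow \mathit{Series}(s,b),\\
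&\mathit{Residual}(s-ws,\ b)\leftarrow \mathit{Series}(s,b).
\end{aligned}
$$

A clause may also have *local inputs*, which match a new arbitrary subgraph each time the clause is used. Per-layer weights are a typical case.

### 2.2 Shape Guards

The rule above is sound at every shape, but other rules depend on their guards. Replacing $b^\top x^t b$ by $b^\top (x^\top)^t b$ is sound when $b$ has one column, and unsound when $b$ has two. A procedure for unrestricted shapes therefore does not answer the question under a guard.

### 2.3 Graded Rules

In the example, every left factor is a power of $w$, so it is homogeneous in the inputs. The register $s$ is inhomogeneous, but it is never a left factor and is never transposed. We call such rules graded.

Graded rules include all loops built from products and transposes alone, recurrences such as $h\mapsto h+wh+x$, and homogeneous nonlinear updates such as $h\mapsto hwh^\top-h^\top wh$. They do not include the Newton iteration $h\mapsto 2h-hwh$.

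## 3 Theory

We first define loop rules and state the classification. We then treat the three kinds of guard in turn.

### 3.1 Loop Rules and Soundness

Fix $r$ *axes*. A *type* is a pair of axes. A *size vector* $n\in\mathbb N_{\ge1}^r$ interprets the type $(a,b)$ as the real $n_a\times n_b$ matrices. *Terms* are the well-typed expressions

$$s ::= y \mid s\,s' \mid s-s' \mid s^\top \mid q\cdot s \qquad (q\in\mathbb Q),$$

where $y$ is a variable. We write $s+s'$ for $s-((s'-s')-s')$.

A *loop rule* has finitely many predicates, each with a list of typed registers, and finitely many clauses of the forms

$$P(s_0,\dots,s_k)\qquad\text{and}\qquad P(s_0,\dots,s_k)\leftarrow Q(z_0,\dots,z_l).$$

Clauses of the first form are *base clauses*. The $z_i$ are distinct variables, and all other variables are global or local inputs. One predicate is designated *main*. It has a *replacement*, which is a term over its registers and the global inputs with the same type as register $0$. Appendix A translates loop rules into CorePyPM.

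An *unfolding* of $P$ of depth $t$ is a sequence of clauses $T=c_1\cdots c_t$ in which $c_1$ is a base clause, each later clause calls the predicate defined by the one before, and $c_t$ defines $P$. Rename each local input $x$ of $c_i$ to $x^{(i)}$ and substitute the clauses into one another. This gives a term $T_j$ over the inputs for each register $j$ of $P$. If $P$ is main, let $\mathrm{err}(T)$ be $T_0$ minus the corresponding instance of the replacement.

A *guard* is a nonempty decidable set $G$ of size vectors. A rule is *sound under $G$* if every $\mathrm{err}(T)$ is zero for all $n\in G$ and all values of the inputs. The guard is *static* if it is finite, *dynamic* if $\min_a n_a$ is unbounded on it, and *mixed* otherwise.

Finally, give each input $y$ a positive integer weight $d(y)$, shared by its renamed copies. Extend $d$ to terms by

$$d(ss')=d(s)+d(s'),\qquad d(s-s')=d(s^\top)=d(q\cdot s)=d(s).$$

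A term is *homogeneous* if $d(s)=d(s')$ for each of its subterms $s-s'$. It is *graded* if every left operand of a product in it, and every operand of a transposition in it, is homogeneous. A *graded rule* is a loop rule supplied with weights for which every $\mathrm{err}(T)$ is graded.

**Theorem 1 (Shape Dichotomy).** *Fix a guard $G$.*

1. *If $G$ is static, soundness of loop rules under $G$ is decidable.*
2. *If $G$ is dynamic, soundness of graded loop rules under $G$ is decidable.*
3. *If $G$ is mixed, soundness of loop rules under $G$ is $\Pi^0_1$-complete. Hardness holds for graded rules that use only product and subtraction and consist of one base clause, one recursive clause and one final clause.*

We will use the following observation repeatedly.

**Lemma 2 (Padding).** *A term that vanishes identically at size $n$ vanishes identically at every size $n'\le n$.*

*Proof.* Each operation commutes with padding its operands by zero rows and columns. ∎

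### 3.2 Static Guards

Part 1 is known. At a fixed size, regard each matrix entry as a scalar variable. The rule becomes a program with nondeterministic control, polynomial assignments, and nondeterministic assignments for the inputs. Soundness says that certain polynomial equations hold whenever control reaches the main predicate. Müller-Olm and Seidl [19] show that validity of a polynomial equation at a point of such a program is decidable. We apply their procedure once for each $n\in G$.

### 3.3 Dynamic Guards

When sizes are unbounded, the state has no fixed number of scalars. We instead describe each register by two elements of a field and one automorphism of that field. The automorphisms commute, which makes a different basis theorem available.

#### 3.3.1 From Matrices to Field Elements

A *letter* is an input or its transpose, and both have the same weight. By distributing products and pushing transposes inward, every term over the inputs *expands* to a rational linear combination of nonempty words in letters.

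**Lemma 3 (Expansion).** *Let $G$ be dynamic. A term vanishes identically at all sizes in $G$ if and only if its expansion is zero.*

*Proof.* A term equals its expansion, which gives one direction. For the other, let $\ell_1\cdots\ell_L$ be a longest word with a nonzero coefficient. Give every axis size $L+1$ and, with $E_{ij}$ denoting the matrix units, set

$$y=\sum_{i:\ \ell_i=y}E_{i,i+1}+\sum_{i:\ \ell_i=y^\top}E_{i+1,i}$$

for every input $y$. Each letter is then supported on the entries $(i,i\pm1)$. Its $(i,i+1)$ entry is $1$ if the letter is $\ell_i$, and $0$ otherwise.

A walk from $1$ to $L+1$ of length at most $L$ must take $L$ forward steps. Hence the $(1,L+1)$ entry of the term is the coefficient of $\ell_1\cdots\ell_L$. Lemma 2 carries this failure to a size in $G$. ∎

Let $F$ be the field of rational functions over $\mathbb Q$ in indeterminates $\xi_{\ell,i}$, where $i\in\mathbb Z$ and $\ell$ is a letter. Here we allow copies $x^{(t)}$ of the local inputs for all $t\in\mathbb Z$. The field has two commuting automorphisms:

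- $\sigma$ sends $\xi_{\ell,i}$ to $\xi_{\ell,i+1}$;
- $\rho$ replaces each $x^{(t)}$ by $x^{(t+1)}$ in the letter $\ell$, and leaves global letters unchanged.

We use the letterplace encoding [16]. It sends a word to the monomial

$$[\ell_1\cdots\ell_L]=\prod_{j=1}^L \xi_{\ell_j,\ d(\ell_1)+\dots+d(\ell_{j-1})}.$$

Extend this linearly, and write $[s]$ for the image of the expansion of $s$. Weights are positive, so different words give different monomials. Thus $[s]=0$ exactly when the expansion of $s$ is zero.

To compute $[s]$ compositionally, define $\kappa(s),\bar\kappa(s)\in F$ as follows. For an input, $\kappa(y)=\xi_{y,0}$ and $\bar\kappa(y)=\xi_{y^\top,0}$. Both maps commute with subtraction and scaling, and

$$
\begin{aligned}
\kappa(s^\top)&=\bar\kappa(s), & \kappa(ss')&=\kappa(s)\cdot\sigma^{d(s)}\kappa(s'),\\
\bar\kappa(s^\top)&=\kappa(s), & \bar\kappa(ss')&=\bar\kappa(s')\cdot\sigma^{d(s')}\bar\kappa(s).
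\end{aligned}\tag{1}
$$

**Lemma 4 (Encoding).** *If $s$ is graded, then $\kappa(s)=[s]$.*

*Proof.* If all words in the expansion of $s$ have weight $e$, then $[ss']=[s]\cdot\sigma^e[s']$ for every $s'$. Induction therefore shows three things about a homogeneous term $s$: its words all have weight $d(s)$, $\kappa(s)=[s]$, and $\bar\kappa(s)=[s^\top]$.

Now use a second induction on graded terms. Inputs, subtraction and scaling are immediate. In a product the left factor is homogeneous, so the identity above applies. In a transposition the operand is homogeneous, so the first induction applies. ∎

Under a dynamic guard, a graded rule is therefore sound exactly when $\kappa(\mathrm{err}(T))=0$ for all $T$.

#### 3.3.2 Computing a Depth Bound

Let $\Theta$ be a finitely generated free commutative monoid and $Y$ a finite set. The polynomial ring $R=\mathbb Q[\theta y:\theta\in\Theta,\ y\in Y]$ carries an action of $\Theta$ by ring endomorphisms. An ideal $I$ of $R$ is *perfect* if it is closed under this action and

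$$\theta_1(f)\cdots\theta_m(f)\in I\quad\Longrightarrow\quad f\in I$$

for all $m\ge1$ and all $\theta_1,\dots,\theta_m\in\Theta$, not necessarily distinct. We need the following published result.

**Basis theorem** (Ritt, Raudenbush and Cohn; see [7] and [17, §2.5]). *Every ascending chain of perfect ideals of $R$ is eventually constant.*

Write $\mathrm{perf}(S)$ for the least perfect ideal containing $S$. It is generated from $S$ by effective finitary rules, so its elements can be enumerated when $S$ is finite.

**Theorem 5 (Depth Bound).** *From a graded loop rule one can compute a number $D$ such that, under any dynamic guard, the rule is sound if and only if $\mathrm{err}(T)$ expands to zero for every unfolding $T$ of the main predicate of depth at most $D$.*

*Proof.* **Rings.** For a predicate $P$ with registers $z_0,\dots,z_k$, let $\Theta_P$ be the free commutative monoid on $\sigma,\rho,\lambda_0,\dots,\lambda_k$. Let $Y_P$ contain two symbols $y,\bar y$ for every register of $P$ and every input variable of the rule. Let $R_P$ be the corresponding polynomial ring.

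An unfolding $T$ of $P$ of depth $t$ makes $\Theta_P$ act on $F$, with $\lambda_i$ acting as $\sigma^{d(T_i)}$. Let $e_T:R_P\to F$ be the ring homomorphism that commutes with this action and satisfies

$$e_T(z_i)=\kappa(T_i),\qquad e_T(w)=\kappa(w),\qquad e_T(x)=\kappa(x^{(t+1)})$$

for global $w$ and local $x$. Barred symbols are treated in the same way using $\bar\kappa$. The symbol $x$ thus stands for the next copy of a local input, $\rho x$ for the copy after that, and so on. Since $F$ is a field and $\Theta_P$ acts on it by automorphisms, $\ker e_T$ is perfect.

**Clauses.** Let $s$ be a term over the inputs and the registers of $P$. Define $\delta(s)\in\Theta_P$ by $\delta(z_i)=\lambda_i$, by $\delta(y)=\sigma^{d(y)}$ for inputs, and by

$$\delta(ss')=\delta(s)\delta(s'),\qquad \delta(s-s')=\delta(s^\top)=\delta(q\cdot s)=\delta(s).$$

Run the recursion defining $\kappa$ and $\bar\kappa$ inside $R_P$, starting from the symbols $y,\bar y$ and using $\delta(s)$ in place of $\sigma^{d(s)}$ in (1). Call the results $\hat s$ and $\check s$. Let $s[T]$ be $s$ with each $z_i$ replaced by $T_i$ and each local $x$ by $x^{(t+1)}$. By induction on $s$,

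$$e_T(\hat s)=\kappa(s[T]),\qquad e_T(\check s)=\bar\kappa(s[T]),$$

and $\delta(s)$ acts on $F$ as $\sigma^{d(s[T])}$.

For a clause $c$ of the form $P(s_0,\dots,s_k)\leftarrow Q(\dots)$, let $\theta\mapsto\theta^c$ be the monoid homomorphism $\Theta_P\to\Theta_Q$ that fixes $\sigma$ and $\rho$ and sends $\lambda_i$ to $\delta(s_i)$. Define a ring homomorphism $c^*:R_P\to R_Q$ by

$$c^*(\theta z_i)=\theta^c\hat s_i,\qquad c^*(\theta w)=\theta^c w,\qquad c^*(\theta x)=\theta^c\rho x,$$

and likewise on barred symbols, with $\check s_i$ in place of $\hat s_i$.

Let $T$ be an unfolding of $Q$. The action of $\theta$ determined by $Tc$ equals the action of $\theta^c$ determined by $T$. Comparing values on indeterminates now gives

$$e_{Tc}=e_T\circ c^*.\tag{2}$$

**Stabilization.** Let $E$ be register $0$ of the main predicate minus the replacement. Let $S_j(Q)$ be the finite set of polynomials $c_1^*\cdots c_i^*(\hat E)$, where $0\le i\le j$ and the clauses $c_1,\dots,c_i$ lead from $Q$ to the main predicate. By (2),

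$$e_T\big(c_1^*\cdots c_i^*(\hat E)\big)=\kappa\big(\mathrm{err}(Tc_1\cdots c_i)\big).\tag{3}$$

The ideals $\mathrm{perf}(S_j(Q))$ increase with $j$. By the basis theorem, some $j$ satisfies

$$S_{j+1}(Q)\subseteq\mathrm{perf}(S_j(Q))\quad\text{for every }Q.\tag{4}$$

For each $j$, condition (4) is semidecidable. We find a suitable $j$ by dovetailing, and set $D=j+1$.

Suppose the rule is unsound. By Lemmas 3 and 4, some unfolding has $\kappa(\mathrm{err})\ne0$. Take a shortest one. If its depth exceeds $D$, write it as $Tc_1\cdots c_{j+1}$, where $T$ is an unfolding of some $Q$. By minimality and (3), $e_T$ vanishes on $S_j(Q)$. Its kernel is perfect, so by (4) it vanishes on $S_{j+1}(Q)$. By (3), this contradicts the choice of the unfolding.

An unsound rule therefore fails by depth $D$. The converse is Lemma 3. ∎

There are finitely many unfoldings of depth at most $D$, so part 2 of Theorem 1 follows.

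### 3.4 Counting with Orthogonal Polynomials

Under a mixed guard, a loop can contract a large axis down to a scalar and feed that scalar back into the computation. We isolate this ability in a small language.

A *moment expression* denotes either a scalar $s$ or a polynomial $f$:

$$s::= s-s'\mid ss'\mid\langle f,g\rangle,\qquad\qquad f::=1\mid f-g\mid sf\mid Xf.$$

Expressions may also contain registers of either sort. A *moment loop* gives each of finitely many registers a register-free initial expression and an update expression. All updates are applied simultaneously at each iteration, and one scalar register is the output.

A *model* is a nonzero commutative ring $K$ with a $K$-linear map $\tau:K[X]\to K$. It interprets $\langle f,g\rangle$ as $\tau(fg)$.

Assign degrees by setting $\deg 1=0$, adding degrees in $ss'$ and $sf$, and setting

$$\deg Xf=\deg f+1,\qquad\deg\langle f,g\rangle=\deg f+\deg g+1.$$

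A loop is *balanced* if, initially and at every iteration, the operands of each subtraction have a common degree. This is then the degree of their difference.

A model is *regular to order $m$* if there are monic polynomials $P_0,\dots,P_m$ of degrees $0,\dots,m$ in $X$ that are pairwise orthogonal, with every $h_i=\langle P_i,P_i\rangle$ a unit. These satisfy the classical three-term recurrence [6]: for $i<m$,

$$XP_i=P_{i+1}+a_iP_i+\frac{h_i}{h_{i-1}}P_{i-1},\tag{5}$$

where $a_i\in K$ and the last term is absent if $i=0$. Indeed, the coefficient of $P_j$ in $XP_i$ is $\langle P_i,XP_j\rangle/h_j$, which is zero for $j<i-1$ and $h_i/h_{i-1}$ for $j=i-1$.

We use two kinds of model.

- **Path models.** Let $A_n$ be the adjacency matrix of the path on $n$ vertices, over any $K$, and let $\tau(f)=f(A_n)_{11}$. Take $P_0=1$, $P_1=X$ and $P_{i+1}=XP_i-P_{i-1}$. For $i<n$, the matrix $P_i(A_n)$ sends the first basis vector to the $(i+1)$st. Since $A_n$ is symmetric, the model is regular to order $n-1$, with every $h_i=1$.
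- **The generic model.** Let $K=\mathbb Q(\mu_0,\mu_1,\dots)$ and $\tau(X^i)=\mu_i$. Each determinant $\det(\mu_{i+j})_{0\le i,j\le m}$ is a nonzero polynomial, because it equals $1$ in a long enough path model. Gram–Schmidt orthogonalization therefore shows that this model is regular to every order.

A *two-counter machine* starts with both counters at zero. Each state has either one transition, which increments a counter or does nothing, or two transitions that test a counter. In the second case, one transition is enabled when the counter is zero and does nothing, and the other is enabled when it is positive and decrements it. The halting state has a self-loop that does nothing. Halting is $\Sigma^0_1$-complete [18].

**Theorem 6 (Simulation).** *From a two-counter machine $\mathcal M$ one can compute a balanced moment loop such that, for every $t$:*

1. *if $\mathcal M$ has not halted after $t$ steps, the output after $t$ iterations is zero in every model;*
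2. *if it has, the output after $t$ iterations is a unit in every model that is regular to order $t+1$.*

*Proof.* **Counters.** In a regular model, write $f\sim g$ if $f$ is a unit multiple of $g$. A pair $(u,v)$ *represents* $i$ if $u\sim P_{i+1}$ and $v\sim P_i$. Define

$$\mathrm{next}(f,g)=\langle f,f\rangle\langle g,g\rangle\,Xf-\langle Xf,f\rangle\langle g,g\rangle\,f-\langle Xf,g\rangle\langle f,f\rangle\,g.$$

This is a step of the Lanczos process [15] with denominators cleared. When $f$ and $g$ are orthogonal and $\langle f,f\rangle,\langle g,g\rangle$ are units, it is a unit multiple of $Xf$ with its components along $f$ and $g$ removed.

Suppose $(u,v)$ represents $i$ and the model is regular to order $i+2$. By (5), $\mathrm{next}(u,v)\sim P_{i+2}$. Also by (5), $\mathrm{next}(v,u)\sim P_{i-1}$ if $i>0$, and $\mathrm{next}(v,u)=0$ if $i=0$. We obtain all four counter operations.

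| Operation | Expression | Value |
|---|---|---|
| increment | $(\mathrm{next}(u,v),\,u)$ | represents $i+1$ |
| decrement | $(v,\,\mathrm{next}(v,u))$ | represents $i-1$ if $i>0$ |
| zero test | $\langle v,1\rangle$ | a unit if $i=0$, otherwise $0$ |
| positivity test | $\langle \mathrm{next}(v,u),\mathrm{next}(v,u)\rangle$ | a unit if $i>0$, otherwise $0$ |

**Control.** The loop has a pair $(u_j,v_j)$ for each counter, a scalar flag $s_q$ for each state $q$, and one further scalar $p$. With $\nu=\langle1,1\rangle$, initialize

$$u_j=\nu\,(X1)-\langle X1,1\rangle\,1,\qquad v_j=\nu^2\,1,\qquad p=\nu^2.$$

The flag of the start state is $\nu^2$, and every other flag is $\nu^2-\nu^2$. The output is the flag of the halting state.

For a transition $\gamma$ leaving $q$, let $g_\gamma$ be $s_q$, multiplied by the expression for its test if it has one. The new flag of a state is the sum of $g_\gamma$ over the transitions entering it, or $p-p$ if there are none. The new counter pairs are

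$$(u_j',v_j')=\sum_\gamma g_\gamma\cdot\mathrm{effect}_{\gamma,j}(u_j,v_j),$$

where $\mathrm{effect}_{\gamma,j}$ is increment, decrement or the identity, as $\gamma$ prescribes.

**Balancing.** All registers initially have degree $2$. If they have a common degree $e$, the three terms of $\mathrm{next}$ all have degree $5e+3$. Each summand of an update then has degree $ae+b$, for natural numbers $a,b$ that do not depend on $e$.

Choose upper bounds $a^*\ge1$ and $b^*$ for these numbers. Multiply each summand by $p^{a^*-a}\nu^{b^*-b}$, and update $p$ to $p^{a^*}\nu^{b^*}$. All new registers have degree $a^*e+b^*$, so the loop is balanced. In a regular model $\nu$ and $p$ are units, so each summand has only been multiplied by a unit.

**Correctness.** Take a model regular to order $t+1$. We claim that after $t'\le t$ iterations, the pairs represent the counters of $\mathcal M$ after $t'$ steps, the flag of its current state is a unit, and all other flags are zero.

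This holds initially. For $t'<t$, each counter is at most $t-1$, so the table applies. Hence $g_\gamma$ is a unit for the one enabled transition and zero for all others. Only that transition contributes to the sums, which proves the claim for $t'+1$. Part 2 follows.

For part 1, the output after $t$ iterations is a polynomial with integer coefficients in the moments $\tau(X^i)$, and this polynomial does not depend on the model. If $\mathcal M$ has not halted, the claim shows that it vanishes in the generic model. It is then the zero polynomial, so it vanishes in every model, regular or not. ∎

### 3.5 Mixed Guards

A mixed guard need not provide an axis of size $1$, so we must obtain scalars from larger matrices. We use two classical facts.

- **Central polynomials** [10, 21]. For every $k$ there is a multilinear noncommutative polynomial $\Gamma(Y_0,\dots,Y_l)$ with integer coefficients whose values on real $k\times k$ matrices are scalar matrices, not all zero.
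- **The Amitsur–Levitzki theorem** [1]. The polynomial $\mathrm{St}_{2m}=\sum_{\pi}\mathrm{sgn}(\pi)Z_{\pi(1)}\cdots Z_{\pi(2m)}$ vanishes identically on real $n\times n$ matrices if and only if $n\le m$.

*Proof of Theorem 1, part 3.* Unsoundness is semidecidable: enumerate unfoldings and sizes in $G$, and expand the entries of the error as polynomials. It remains to reduce non-halting to soundness.

**Choosing axes.** Call a set $U$ of axes *jointly unbounded* if, for every $m$, some $n\in G$ has $n_j>m$ for all $j\in U$. Choose a maximal such set. It is nonempty because $G$ is infinite, and it omits some axis $b$ because $G$ is not dynamic. Fix $a\in U$, and let

$$k(m)=\sup\{n_b: n\in G,\ n_j>m\text{ for all }j\in U\}.$$

By maximality of $U$, this is finite for large $m$. It is nonincreasing, so it has a constant value $k$ from some $m\ge1$ onward. Fix that $m$. Then:

- (i) every $n\in G$ has $n_b\le k$, or has $n_j\le m$ for some $j\in U$;
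- (ii) $G$ contains vectors with $n_b=k$ and all sizes in $U$ arbitrarily large.

**Realizing the loop.** Take global inputs $X$ of type $(a,a)$, $B$ of type $(a,b)$, $C$ of type $(b,a)$, and $Y_1,\dots,Y_l$ of type $(b,b)$. When $n_b=k$, their values define a model over $\mathbb R$ by

$$\tau(f)\,I_k=\Gamma\big(Cf(X)B,\ Y_1,\dots,Y_l\big).$$

Represent a scalar $s$ by the matrix $sI_k$, and a polynomial $f$ by the pair $(f(X)B,\ Cf(X))$. The polynomial $1$ is $(B,C)$. Subtraction is componentwise. Multiplication by $X$ or by a scalar is a matrix product on the appropriate side. The pairing is

$$\langle f,g\rangle I_k=\Gamma\big((Cf(X))(g(X)B),\ Y_1,\dots,Y_l\big).$$

Integer coefficients can be obtained by repeated subtraction. The loop of Theorem 6 thus becomes one base clause and one recursive clause that use only product and subtraction.

Give $X$ weight $l+2$ and all other inputs weight $1$. A scalar of degree $e$ becomes a term of weight $(l+2)e$, and a polynomial of degree $e$ becomes two terms of weight $(l+2)e+1$. Since the loop is balanced and $\Gamma$ is multilinear, all these terms are homogeneous.

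**The rule.** For each $j\in U$, take new global inputs $L_j$ of type $(b,j)$, $R_j$ of type $(j,b)$, and a list $\vec Z_j$ of $2m$ inputs of type $(j,j)$. The final clause matches

$$\mathit{out}\cdot\prod_{j\in U}L_j\,\mathrm{St}_{2m}(\vec Z_j)\,R_j,\tag{6}$$

where $\mathit{out}$ is the output register of the loop. The replacement is zero, written as the matched term minus itself. The rule is graded.

Suppose $\mathcal M$ does not halt, and let $n\in G$. If $n_j\le m$ for some $j\in U$, a factor of (6) vanishes. Otherwise $n_b\le k$ by (i). Theorem 6 shows that $\mathit{out}$ vanishes whenever axis $b$ has size $k$, and Lemma 2 extends this to $n$. The rule is sound.

Suppose $\mathcal M$ halts after $t$ steps. By (ii), choose $n\in G$ with $n_b=k$ and $n_j>\max(m,t+1)$ for all $j\in U$. Since $\Gamma$ is linear in $Y_0$, there are a matrix unit $E_{\alpha\beta}$ and values of $Y_1,\dots,Y_l$ with $\Gamma(E_{\alpha\beta},Y_1,\dots,Y_l)=\eta I_k$ and $\eta\ne0$. Using matrix units of the appropriate shapes, set

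$$X=A_{n_a},\qquad B=E_{1\beta},\qquad C=\eta^{-1}E_{\alpha1}.$$

Then $\tau(f)=f(A_{n_a})_{11}$. This is a path model regular to order $t+1$, so after $t$ iterations $\mathit{out}$ is a nonzero scalar matrix. For each $j\in U$, choose $\vec Z_j$ with $\mathrm{St}_{2m}(\vec Z_j)\ne0$, and then $L_j,R_j$ so that the $j$th factor is $E_{11}$. Now (6) is nonzero, and the rule is unsound. ∎

## 4 Uses of the Simulation

Theorem 6 applies to any set of operators that can realize moment expressions with regular models of every order. We first specialize it to matrix–vector loops, and then turn to other operators found in AI models.

### 4.1 Testing and Machine Arithmetic

Consider the guard $G_0=\{(n,1):n\ge1\}$. We can take $\Gamma=Y_0$ and drop the extra factors in (6). The resulting rules have three inputs: a square matrix $X$, a column $B$ and a row $C$.

**Corollary 7 (Integer Arithmetic).** *Soundness of loop rules with product and subtraction under $G_0$ is undecidable when entries range over any fixed nonzero commutative ring, including $\mathbb Z/2^8\mathbb Z$.*

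*Proof.* Every choice of inputs gives a model $\tau(f)=Cf(X)B$. Path models are among these, so Theorem 6 applies. ∎

**Corollary 8 (No Computable Cutoff).** *There is no computable function $N$ such that a graded loop rule $\mathcal R$ is sound under $G_0$ whenever it is correct both at all depths for $n\le N(\mathcal R)$ and at all $n$ for depths up to $N(\mathcal R)$.*

*Proof.* For the rules constructed above, the first condition is decidable by Section 3.2. The second is decidable by running $\mathcal M$ for boundedly many steps, by Theorem 6. Such an $N$ would therefore decide halting. ∎

The sound rules under a mixed guard are also not recursively enumerable. No sound proof system with checkable proofs can verify all of them.

### 4.2 Broadcasting, Pooling and Looped Transformers

The decidability of the dynamic case depends on the operator set.

**Corollary 9 (Broadcasting and Pooling).** *Over the reals, soundness of loop rules at all sizes $n$ is undecidable for each of these operator sets:*

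1. *product, subtraction and the constant all-ones matrix $J$, on $n\times n$ matrices;*
2. *entrywise product, subtraction, the all-ones vector, and the operator that replaces every entry by the mean, on vectors of length $n$.*

*Proof.* For the first set, represent a scalar $s$ by $sJ/n$ and a polynomial $f$ by $(f(X)J,\ Jf(X))$. Matrix products realize all the multiplications and the pairing, where $\tau(f)$ is $n$ times the sum of the entries of $f(X)$.

For the second, take an input vector $x$. Represent scalars by constant vectors and $f$ by $(f(x_1),\dots,f(x_n))$. Then $\tau(f)$ is the mean of the values $f(x_i)$.

If $X$ is diagonal with distinct diagonal entries, or $x$ has distinct entries, the pairing is positive definite on polynomials of degree below $n$. The model is then regular to order $n-1$, and Theorem 6 applies. ∎

Now let $H\in\mathbb R^{n\times d}$ hold $n$ tokens with $d$ channels each. A *stack* is a finite composition of attention sublayers and gated feed-forward sublayers [23],

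$$
\begin{aligned}
H&\mapsto H+\mathrm{softmax}\big(HW_Q(HW_K)^\top\big)HW_V,\\
H&\mapsto H+\big(\phi(HW_1+b_1)\odot(HW_2+b_2)\big)W_3,
\end{aligned}
$$

with rational weights, where $\phi$ is GELU or SiLU. Stacks have no normalization, masking or positional encoding.

**Corollary 10 (Looped Transformers).** *Given stacks $\mathcal E$ and $\mathcal L$, it is undecidable whether the first channel of $\mathcal L^t(\mathcal E(H))$ is zero for all $t$, all $n$ and all real $H$.*

*Proof.* Both activations satisfy $\phi(a)-\phi(-a)=a$, so $ab=\phi(a)b-\phi(-a)b$. A feed-forward sublayer can therefore apply any rational polynomial map of degree at most two to the channels of each token. In particular it can multiply, subtract, copy and clear channels. With $W_Q=0$, an attention sublayer can add the mean of one channel to a cleared channel.

These are the operations in part 2 of Corollary 9. Reserve channels for $x$, the registers and the intermediate values, with the output first. Let $\mathcal E$ initialize the registers and let $\mathcal L$ perform one update. ∎

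These networks compute polynomial maps, so at each fixed $n$ the question is decidable for them by [19]. There is consequently no computable context length up to which checking is conclusive.

## 5 Related Work

PyPM and CorePyPM are due to Cutler et al. [8]. Their theorems concern which terms a pattern matches. Our question arises from combining their recursive patterns, shared variables and shape guards with the meaning of the operators.

Several systems verify tensor rewrites. TASO [13] checks finite rewrites against operator axioms, and TensorRight [2] verifies finite rewrites for tensors of arbitrary rank and size. Axon [14] and Prism [24] also reason about symbolic dimensions, using solvers or rewrite axioms. Volta [9] decides equivalence for a class of kernels with static sizes. To our knowledge, no earlier work classifies the problem in which both depth and shape are unbounded.

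The closest positive results use Hilbert's basis theorem. The backward iteration in Theorem 5 follows Müller-Olm and Seidl [19]. Seidl, Maneth and Kemper [22] use polynomial invariants to decide equivalence of tree-to-string transducers. Their registers hold single words, whereas ours hold linear combinations of words, though they allow branching recursion. Harju and Karhumäki [12] handle linear recurrences with noncommuting coefficients through division rings. Benedikt et al. [3] show that zeroness of scalar polynomial automata is already not primitive recursive, and we make no claim that our procedure is efficient.

Earlier negative results use operations that our matrix rules lack. Boiret, Piórkowski and Schmude [4] obtain undecidability by adding substitution to polynomial registers. Chen et al. [5] prove equivalence undecidable for ReLU recurrent networks, and Pérez, Barceló and Marinkovic [20] simulate Turing machines with hard attention and positional encodings. The matrix loops of Geerts et al. [11] range over basis vectors and can therefore address individual entries.

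The algebraic tools are classical. The letterplace encoding and its shift operator are developed by La Scala and Levandovskyy [16]. We also rely on the difference basis theorem [7, 17], orthogonal polynomials [6, 15], and polynomial identities of matrices [1, 10, 21]. What we add is the use of register degrees as commuting operators in a decision procedure, the representation of counters by orthogonal polynomials, and the resulting classification of guards.

## A Technical Appendix

**Loop rules as CorePyPM patterns.** A clause $P(s_0,\dots,s_k)\leftarrow Q(z_0,\dots,z_l)$ with local inputs $\vec x$ is the following alternate of the pattern $P(y_1,\dots,y_k)$:

$$\exists \vec z.\ \exists\vec x.\ \ s_0\,;\,(s_1\approx y_1)\,;\cdots;\,(s_k\approx y_k)\,;\,\big(Q(z_1,\dots,z_l)\approx z_0\big).$$

A base clause omits $\vec z$ and the last constraint. Global inputs are free pattern variables, and types are imposed by guards on shape attributes. Bound variables are renamed apart whenever a definition is unfolded.

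In the declarative semantics of [8], a pattern $s$ built from variables and operators matches exactly the term $s\theta$ under a substitution $\theta$. Induction on derivations, and on unfoldings for the converse, gives the following. The pattern $P(y_1,\dots,y_k)$ matches $t$ under $\theta$ if and only if $(t,\theta(y_1),\dots,\theta(y_k))$ is an instance of $(T_0,\dots,T_k)$ for some unfolding $T$, with the global inputs given by $\theta$.

The inputs of an unfolding may be bound to distinct inputs of the computation graph. Soundness in Section 3.1 therefore says exactly that every match is replaced by a term with the same value.

**Binding of variables.** The declarative semantics permits a variable to be bound to a term outside the matched graph. The hard instances of Section 3.5 do not need this freedom. Every old register already occurs in some new register. To make the final registers occur in the matched term, add a summand $z'-z'$ to (6) for each such register $z$, where $z'$ is whichever of $z$, $Cz$ and $zB$ has type $(b,b)$. This changes no value and keeps the rule graded. Every variable is then bound to a subterm of the matched term.
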